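# ROW SUFFICIENT MATRICES AND THE LIMITS OF CONVEXITY IN THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle, Pang and Venkateswaran proved that the linear complementarity problem $(q,M)$ has a convex solution set for every $q$ exactly when $M$ is column sufficient. We ask how much of this convexity remains when $M$ is row sufficient instead. Each solution carries a convex polyhedron of Lagrange multipliers for the associated quadratic program. We show that $M$ is row sufficient if and only if, for every feasible $q$, the normal cones of these polyhedra, placed at the corresponding solutions, partition $R^n$. Solution sets of row sufficient problems therefore have the local homology of convex sets, and we obtain an exact criterion for a bounded one to be a ball.

We then construct examples that limit any further improvement. For each $n\ge5$, some row sufficient problem of order $n$ has a solution set that is not a union of fewer than $2^{n-5}$ sets homeomorphic to convex polyhedra, although $2^n$ always suffice. We also classify, up to homeomorphism, the bounded solution sets of row sufficient problems in dimension at most two. For matrices in $\mathbf P_0\cap\mathbf Q$, by contrast, the cone over any finite simplicial complex occurs.

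## 1. Introduction.

This paper is about the shape of the solution set $S(q,M)$ of the linear complementarity problem (LCP)

$$w=q+Mz\ge0,\qquad z\ge0,\qquad z^Tw=0,$$

where $M\in R^{n\times n}$ and $q\in R^n$. The problem is *feasible* if its inequalities are consistent. Associated with it is the quadratic program

$$\text{minimize } z^T(q+Mz)\quad\text{subject to}\quad q+Mz\ge0,\ z\ge0. \tag{1}$$

A matrix $M$ is *column sufficient* if the products $x_i(Mx)_i$ all vanish whenever they are all nonpositive. It is *row sufficient* if $M^T$ is column sufficient. Cottle, Pang and Venkateswaran [6] introduced these classes to answer two separate questions. Row sufficiency holds exactly when, for every $q$, all Karush-Kuhn-Tucker points of (1) solve the LCP. Column sufficiency holds exactly when $S(q,M)$ is convex for every $q$. Much later work, such as [7] and [15], concerns matrices with both properties.

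Less is known about the shape of $S(q,M)$ when column sufficiency is dropped. It is always a finite union of polyhedra; see Jansen [8]. Write $\mathbf P_0$ for the matrices with nonnegative principal minors, $\mathbf Q$ for those whose LCPs are all solvable, and $\mathbf Q_0$ for those whose feasible LCPs are solvable. Jones and Gowda [9] proved that solution sets are connected when $M\in\mathbf P_0\cap\mathbf Q$. Murthy, Parthasarathy and Sriparna [10] did the same for nonnegative matrices in $\mathbf P_0\cap\mathbf Q_0$. Connectedness, however, says nothing about how a set may branch or change dimension.

Our first question is therefore: *In what sense is the solution set of a row sufficient problem still convex?* The answer comes from the multipliers of (1). Their normal cones are arranged along $S(q,M)$ like the normal cones of a convex set, and this property characterizes row sufficiency (Theorem 5). It determines the local homology of $S(q,M)$. It also tells us exactly which bounded solution sets are homeomorphic to convex sets (Theorem 7).

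Our second question is: *How far from convex can such a set be?* Theorem 9 gives an exponential lower bound that is sharp up to a factor of 32. Theorem 10 identifies the compact connected sets along which a solution set can be pinched. Theorem 11 shows that every local restriction disappears in the larger class $\mathbf P_0\cap\mathbf Q_0$. Theorem 12 gives a complete answer for bounded solution sets of dimension one or two.

## 2. The Multiplier Polyhedron.

We use three facts from [6]. Positive semi-definite matrices are row sufficient. Row sufficiency passes to principal submatrices. Row sufficient matrices belong to $\mathbf P_0\cap\mathbf Q_0$.

A *polyhedron* is always convex. "PL" stands for piecewise linear, and PL maps are continuous with finitely many affine pieces. A *compact PL set* is a finite union of bounded polyhedra. For elementary PL topology we refer to [14].

**Definition.** Let $z\in S(q,M)$ and $w=q+Mz$. The *multiplier polyhedron* $U(z)$ consists of the vectors $u$ for which $(z,u)$ is a Karush-Kuhn-Tucker pair of (1), that is,

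$$u\ge0,\qquad v=w+M^T(z-u)\ge0,\qquad z^Tv=0,\qquad u^Tw=0. \tag{2}$$

It contains $z$. Its normal cone at $z$ is

$$N(z)=\{\nu:\ \nu^T(u-z)\le0\ \text{ for all } u\in U(z)\}.$$

For a solution $z$, put $\alpha(z)=\{i:z_i>0\}$ and $\gamma(z)=\{i:w_i>0\}$, and let $\beta(z)$ contain the remaining indices. We omit the argument when it is clear.

**Lemma 1.** Let $M$ be arbitrary and let $z\in S(q,M)$.

(a) $N(z)$ consists of the vectors $Mh-k$ with

$$h_\gamma=0,\qquad k_\alpha=0,\qquad h_\beta\ge0,\qquad k_\beta\ge0. \tag{3}$$

(b) If $z'\in S(q,M)$ satisfies $\alpha(z')\supset\alpha(z)$ and $\gamma(z')\supset\gamma(z)$, then $N(z')\subset N(z)$. In particular, this holds for all solutions $z'$ near $z$.

**Proof.** By (2), the cone of feasible directions of $U(z)$ at $z$ is

$$T(z)=\{x:\ x_\gamma=0,\ \ x_\beta\ge0,\ \ (M^Tx)_\alpha=0,\ \ (M^Tx)_\beta\le0\}. \tag{4}$$

Since $N(z)$ is the polar of $T(z)$, part (a) follows from Farkas' lemma.

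For (b), let $(h,k)$ satisfy (3) for the index sets of $z'$, and put $w'=q+Mz'$. Adding $\lambda(z'-z,\,w'-w)$ to $(h,k)$ does not change $Mh-k$. For large $\lambda$, the new pair satisfies (3) for the index sets of $z$. ■

**Remark.** Suppose $M$ is positive semi-definite. Then (2) gives $(z-u)^TM^T(z-u)=-u^Tv\le0$. Hence $u^Tv=0$, $(M+M^T)(z-u)=0$, and $v=q+Mu$. Together with the description of the solution set by Adler and Gale [1], this shows that $U(z)=S(q,M)$ for every solution $z$. For a general row sufficient matrix, even the dimension of $U(z)$ may vary with $z$.

## 3. Perturbing and Pivoting.

Under row sufficiency, a solution $z$ can be continued when $q$ moves in any direction belonging to $-N(z)$.

**Lemma 2.** Let $M$ be row sufficient, $z\in S(q,M)$, and $\nu\in N(z)$. There is a vector $h$ such that $z+\varepsilon h\in S(q-\varepsilon\nu,M)$ for all small $\varepsilon>0$.

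**Proof.** It suffices to write $\nu=Mh-k$ subject to (3) and $h_\beta^Tk_\beta=0$. Then $z+\varepsilon h$ and $w+\varepsilon k$ are nonnegative and complementary for small $\varepsilon$. If $\beta$ is empty, Lemma 1 already provides such a pair.

Otherwise, let $P=[\,I_{\cdot\alpha},\,-I_{\cdot\alpha},\,I_{\cdot\beta}\,]$ and $A=P^TMP$. We claim that $A$ is row sufficient. Suppose all products $y_j(A^Ty)_j$ are nonpositive, and put $x=Py$. The product $x_i(M^Tx)_i$ is the sum of those $y_j(A^Ty)_j$ for which $P_{\cdot j}=\pm I_{\cdot i}$. These sums are nonpositive, so they vanish by the row sufficiency of $M$. Their terms then vanish too.

By Lemma 1(a), the LCP $(-P^T\nu,A)$ is feasible. It therefore has a solution $y$, and we take $h=Py$ and $k=Mh-\nu$. ■

The next lemma concerns the familiar regularization $M+\varepsilon I$; see [5, Section 5.6]. What matters here is the order of the Lipschitz constant.

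**Lemma 3.** Let $M$ be row sufficient. There is a constant $C$, depending only on $M$, such that for $0<\varepsilon\le1$ the LCP $(p,M+\varepsilon I)$ has a unique solution, and this solution is Lipschitz in $p$ with constant $C/\varepsilon$.

**Proof.** Since $M\in\mathbf P_0$, the matrix $M+\varepsilon I$ has positive principal minors. The solution is therefore unique, and it is a PL function of $p$ [5]. Its pieces have the form $z_\alpha=-(M_{\alpha\alpha}+\varepsilon I)^{-1}p_\alpha$, with the other coordinates zero. It is enough to bound $\varepsilon(A+\varepsilon I)^{-1}$ for each principal submatrix $A$.

Suppose $A^Ty=x\ne0$ and $A^Tx=0$. Then

$$(x-\theta y)_i\,[A^T(x-\theta y)]_i=-\theta x_i(x_i-\theta y_i).$$

For small $\theta>0$ these products are nonpositive and not all zero, contrary to the row sufficiency of $A$. Thus $A$ and $A^2$ have equal rank, and the kernel and range of $A$ are complementary subspaces.

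The map $\varepsilon(A+\varepsilon I)^{-1}$ is the identity on the kernel, and it tends to zero on the range as $\varepsilon\to0$. Being continuous in $\varepsilon$, it is bounded on $(0,1]$. ■

For the converse we need a criterion of Cottle and Guu [4]: a matrix is row sufficient if and only if, in each of its principal pivotal transforms, all principal submatrices of order at most two are row sufficient. The matrix itself counts as one of its transforms. We use the criterion in the following form.

**Lemma 4.** If $M$ is not row sufficient, then some principal pivotal transform of $M$ has, after a principal rearrangement, a leading principal submatrix of one of the forms

$$[\,a\,]\ \ (a<0),\qquad \begin{bmatrix}0&b\\0&d\end{bmatrix}\ \ (b\ne0),\qquad \begin{bmatrix}0&b\\c&0\end{bmatrix}\ \ (bc>0). \tag{5}$$

**Proof.** Assume that the first form never occurs. Some transform then has a principal submatrix $A=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ that is not row sufficient, with $a,d\ge0$.

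If $\det A<0$, a pivot on a positive diagonal entry would create a negative one. Hence $a=d=0$, and $A$ has the third form.

Let $\det A\ge0$. Positive row scaling does not affect row sufficiency. If $bc\ne0$ or $b=c=0$, such a scaling gives $|b|=|c|$ and makes $A$ positive semi-definite, which is impossible. We may therefore assume $b\ne0=c$. If $a>0$, the inequalities $x_i(A^Tx)_i\le0$ force $x_1=0$, and then both products vanish. Hence $a=0$, and $A$ has the second form. ■

## 4. The Convexity That Remains.

The normal cones of a nonempty closed convex set, each placed at its own point, partition $R^n$. For polyhedra this partition underlies Robinson's normal manifold [13]. We show that row sufficiency is the same property, with the normal cones taken from the multiplier polyhedra.

The *local homology* of a space $X$ at $x$ means the integral homology groups $H_j(X,X\setminus\{x\})$. These depend only on a neighborhood of $x$. For a polyhedron of dimension $d$, they all vanish at relative boundary points. At relative interior points, the only nonzero group is $\mathbb Z$ in degree $d$.

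**Theorem 5.** For $M\in R^{n\times n}$, the four conditions below are equivalent. In them, $S$ denotes $S(q,M)$.

(a) $M$ is row sufficient.

(b) Whenever $(q,M)$ is feasible, the sets $z+N(z)$, $z\in S$, partition $R^n$.

(c) For every $q$ and every $z\in S$, the pairs $(S,S\setminus\{z\})$ and $(U(z),U(z)\setminus\{z\})$ are homotopy equivalent.

(d) For every $q$ and every $z\in S$, the sets $S$ and $U(z)$ have the same local homology at $z$.

**Proof.** (a) $\Rightarrow$ (b). For $a\in R^n$ and $0<\varepsilon\le1$, let $r_\varepsilon(a)$ be the solution of $(q-\varepsilon a,\,M+\varepsilon I)$. By Lemma 3, the map $r_\varepsilon$ is Lipschitz with constant $C$.

Suppose $a=z+\nu$ with $z\in S$ and $\nu\in N(z)$, and take $h$ from Lemma 2. For small $\varepsilon$, that lemma says that $r_\varepsilon(a+\varepsilon h)=z+\varepsilon h$. Consequently

$$\|r_\varepsilon(a)-z\|\le(C+1)\,\varepsilon\,\|h\|. \tag{6}$$

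Thus $z=\lim_{\varepsilon\to0}r_\varepsilon(a)$ is determined by $a$, and the sets in (b) are disjoint.

Now let $a$ be arbitrary. Feasibility gives a solution $z^0$, and $r_\varepsilon(z^0)=z^0$. The vectors $z^\varepsilon=r_\varepsilon(a)$ are therefore bounded. Along some sequence $\varepsilon\to0$ they converge to a point $z\in S$, and their slacks

$$w^\varepsilon=q+Mz^\varepsilon+\varepsilon(z^\varepsilon-a)$$

converge to $w=q+Mz$. Far along the sequence, complementarity gives $w^\varepsilon_\alpha=0$ and $z^\varepsilon_\gamma=0$, where $\alpha$ and $\gamma$ belong to $z$. Hence

$$h=(z^\varepsilon-z)/\varepsilon,\qquad k=(w^\varepsilon-w)/\varepsilon$$

satisfy (3), and $a-z^\varepsilon=Mh-k\in N(z)$. Since $N(z)$ is closed, $a\in z+N(z)$.

(b) $\Rightarrow$ (c). Let $r(a)$ be the unique $z\in S$ with $a\in z+N(z)$. We first check that $r$ is PL.

Group the solutions into finitely many classes $S_j$ according to their index sets. Each closure $\bar S_j$ is a polyhedron contained in $S$. By Lemma 1, $N$ has a constant value $N_j$ on $S_j$, and $N_j\subset N(z)$ for all $z\in\bar S_j$. The graph of $r$ is thus the union of the polyhedra

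$$\{(z+\nu,\,z):\ z\in\bar S_j,\ \nu\in N_j\}.$$

A map with a convex graph is affine. So $r$ is affine on each of the closed polyhedra $\bar S_j+N_j$, and these cover $R^n$.

Because $N(z)$ is a cone, the homotopy

$$a\mapsto r(a)+\theta\,(a-r(a)),\qquad 0\le\theta\le1,$$

preserves every fibre of $r$. It also fixes $S$ pointwise. Hence $(S,S\setminus\{z\})$ is a deformation retract of the pair

$$\bigl(R^n,\ R^n\setminus(z+N(z))\bigr).$$

The Euclidean projection onto $U(z)$ also has the fibre $z+N(z)$ over $z$. The same argument, applied to this projection, shows that $(U(z),U(z)\setminus\{z\})$ is a deformation retract of the same pair.

(c) $\Rightarrow$ (d). Homotopy equivalent pairs have isomorphic homology.

(d) $\Rightarrow$ (a). Condition (d) is invariant under principal pivoting. To see this, regard solutions as pairs $(z,w)$ and multipliers as pairs $(u,v)$. The equation defining $v$ in (2) says that $(u-z,v-w)$ is orthogonal to the graph of $M$ under the form

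$$\langle(h,k),(x,y)\rangle=h^Ty+k^Tx.$$

A principal pivot exchanges some complementary coordinates. This exchange preserves the form and the other conditions in (2).

If $M$ is not row sufficient, we may thus assume that its leading block has one of the forms (5). Put $w_i=0$ for indices in the block and $w_i=1$ for the others. Choose $z$ as in the table below, and let $q=w-Mz$. Solutions near $z$, and vectors in $T(z)$, vanish outside the block. The last two columns follow directly from the LCP and from (4).

| Form in (5) | $z$ | $S$ near $z$ | $T(z)$ |
|---|---|---|---|
| first | $0$ | a point | a ray |
| second | $I_{\cdot1}$ | a line | $\{x_2\ge0,\ bx_1+dx_2\le0\}$ |
| third, $b,c>0$ | $0$ | two rays | $\{0\}$ |
| third, $b,c<0$ | $0$ | a point | a quadrant |

The local homology of $S$ is nonzero in degrees $0,1,1,0$, respectively. That of $U(z)$ is concentrated in degree $0$ in the third case and vanishes in the other three. Each case contradicts (d). ■

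**Definition.** For a space $X$, let $\Sigma_d(X)$ be the set of points at which the local homology is nonzero in degree $d$.

**Corollary 6.** Let $M$ be row sufficient and let $S=S(q,M)$ be nonempty.

(a) The map $r$ is a PL retraction of $R^n$ onto $S$, with a Lipschitz constant depending only on $M$. In particular, $S$ is contractible.

(b) The local homology of $S$ has total rank at most one at every point. Moreover,

$$z\in\Sigma_d(S)\iff z\in\operatorname{ri}U(z)\text{ and }\dim U(z)=d\iff N(z)\text{ is a subspace of dimension }n-d.$$

(c) $N$ is constant on each connected subset of $\Sigma_d(S)$.

**Proof.** By (6), $r$ is the pointwise limit of the $C$-Lipschitz maps $r_\varepsilon$. This gives (a). Part (b) follows from Theorem 5(d). By Lemma 1(b) and the equality of dimensions, $N$ is locally constant on $\Sigma_d(S)$, which proves (c). ■

Theorem 5 of [6] decides when an individual solution set is convex. We next give a topological counterpart. It relies on the following theorem of Cohen [3].

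*Let $f$ be a PL map of a compact PL manifold $B$ onto a compact PL set $X$. Suppose that every fibre of $f$ is collapsible, and that it meets $\partial B$ in an empty or collapsible set. Then $X$ is PL homeomorphic to $B$.*

In our application, all the nonempty sets in this hypothesis are PL balls, and PL balls are collapsible.

**Theorem 7.** Let $M$ be row sufficient, and let $S=S(q,M)$ be nonempty and bounded, of dimension $d$. The three conditions below are equivalent.

(a) $S$ is a PL ball.

(b) $S$ is homeomorphic to a convex set.

(c) Every solution $z$ with $z\in\operatorname{ri}U(z)$ has $\dim U(z)=d$.

**Proof.** (a) $\Rightarrow$ (b). This is clear.

(b) $\Rightarrow$ (c). A compact convex set of dimension $d$ has local homology only in degree $d$. Apply Corollary 6(b).

(c) $\Rightarrow$ (a). Since $S$ is connected, we may assume $d\ge1$. The hypothesis says that $\Sigma_j(S)$ is empty for $j\ne d$.

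Triangulate $S$. The interior of a maximal $j$-simplex lies in $\Sigma_j(S)$, so all maximal simplices have dimension $d$. The interior of a $j$-simplex with disconnected link lies in $\Sigma_{j+1}(S)$, so simplices of dimension at most $d-2$ have connected links. In a connected complex with these two properties, any two $d$-simplices are joined by a chain of $d$-simplices in which neighbors share a $(d-1)$-face. (Apply induction on $d$ to the vertex links.)

The open $d$-simplices and the shared open $(d-1)$-faces therefore form a connected dense subset of $S$. This subset lies in $\Sigma_d(S)$. On it, $N$ is a fixed subspace $\Lambda$ of dimension $n-d$, by Corollary 6. Lemma 1(b) now gives $\Lambda\subset N(z)$ for every $z\in S$.

Let $V=\Lambda^\perp$, let $\pi$ be the orthogonal projection onto $V$, and put $K(z)=N(z)\cap V$. Then $N(z)=\Lambda\oplus K(z)$. By (c) and Corollary 6(b), the cone $K(z)$ either equals $\{0\}$ or is not a subspace.

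Choose a $d$-simplex $B\subset V$ containing $\pi(S)$ in its interior. The restriction of $r$ to $B$ has the fibre

$$B\cap(\pi z+K(z))$$

over $z\in S$. This is a nonempty bounded polyhedron, hence a PL ball. If $K(z)=\{0\}$, it misses $\partial B$. Otherwise its intersection with $\partial B$ is, up to translation, a link of the origin in $K(z)$. The origin is a relative boundary point of $K(z)$, so this link is a PL ball. By Cohen's theorem, $S$ is PL homeomorphic to $B$. ■

**Remark.** Condition (c) holds whenever $\dim U(z)$ is constant on $S$, since this dimension equals $d$ inside a $d$-simplex. For a row sufficient matrix, a change in the dimension of the multiplier set is thus the only thing that can prevent a nonempty bounded solution set from being a ball.

## 5. The Convexity That Is Lost.

We now show that such changes of dimension can be prescribed very freely. Given an LCP in the variables $z$ and an affine function $\ell(z)$, consider two ways of enlarging the problem. The old slacks are left unchanged, and $t^+$ denotes $\max(t,0)$.

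**Operation I.** Add a variable $y$ with slack $y-\ell(z)$. The new conditions say that $y=\ell(z)^+$.

**Operation II.** Add a variable $x$ with slack $y$, and a variable $y$ with slack $\ell(z)-x+y$. Considering the cases $x>0$ and $x=0$ separately, we find that the new conditions say

$$0\le x\le\ell(z)^+,\qquad y=(-\ell(z))^+.$$

**Lemma 8.** Both operations preserve row sufficiency. Moreover, let $f_1\ge0$ be a constant, and let $f_j:R^{j-1}\to R$ be nonnegative PL functions for $2\le j\le d$. Then the set

$$\{x\in R^d:\ 0\le x_j\le f_j(x_1,\dots,x_{j-1}),\ j=1,\dots,d\} \tag{7}$$

is PL homeomorphic to the solution set of a row sufficient problem.

**Proof.** Let $M$ be the old matrix and $A$ the new one. Suppose $p_i(A^Tp)_i\le0$ for all $i$. In Operation I, the new product is $p_y^2$. In Operation II, the new products are $-p_xp_y$ and $p_y(p_x+p_y)$, whose sum is $p_y^2$. In either case $p_y=0$, and the new products vanish.

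Row $y$ is the only new row that can have nonzero entries in the old columns. The remaining products are therefore those of $M^T$ with the old part of $p$. They vanish by the row sufficiency of $M$.

Every PL function on a Euclidean space is obtained from affine functions by finitely many maxima and minima [12]. We have

$$\max(s,t)=s+(t-s)^+,\qquad \min(s,t)=s-(s-t)^+.$$

Repeated use of Operation I thus makes any given PL function of the old variables equal, on the solution set, to an affine function of all the variables.

Start from the empty problem. For $j=1,\dots,d$, represent $f_j$ in this way and introduce $x_j$ by Operation II. The variables $x_j$ then range over (7), and all other variables are PL functions of them. ■

**Example.** Apply Operation II, with $\ell(z)=z_1-1$, to the problem of order one with zero data. The result is

$$M=\begin{bmatrix}0&0&0\\0&0&1\\1&-1&1\end{bmatrix},\qquad q=\begin{bmatrix}0\\0\\-1\end{bmatrix}.$$

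Its solutions are given by $z_1\ge0$, $0\le z_2\le(z_1-1)^+$, and $z_3=(1-z_1)^+$. They form a segment attached to the vertex of a plane wedge. At the junction $z=(1,0,0)^T$, the set $U(z)$ is the nonnegative first axis. Removing $z$ cuts both $S(q,M)$ and $U(z)$ into two contractible parts, in agreement with Theorem 5.

Any solution set of order $n$ is a union of at most $2^n$ polyhedra, one for each complementary choice of variables. Column sufficiency reduces this number to one. Row sufficiency saves at most a constant factor, even if the pieces are allowed to bend.

**Theorem 9.** For every $n\ge5$, there are a row sufficient matrix $M\in\{0,\pm1,\pm2\}^{n\times n}$ and a vector $q$ such that $S(q,M)$ is bounded and is not a union of fewer than $2^{n-5}$ sets homeomorphic to polyhedra.

**Proof.** Put $m=n-4$. Introduce $x\in[0,2^m]$ by Operation II, and let $s_0=x$. For $j=1,\dots,m$, use Operation I to introduce

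$$y_j=(s_{j-1}-2^{m-j})^+,\qquad\text{and put}\qquad s_j=x-2(y_1+\dots+y_j).$$

The triangular block arising here is the one in Murty's exponential example [11]. On the solution set we have $s_j=\min(s_{j-1},\,2^{m-j+1}-s_{j-1})$. By induction, $s_j$ is the distance from $x$ to $2^{m-j+1}\mathbb Z$.

Finally, apply Operation II with $\ell=s_m$. The resulting matrix is row sufficient, has order $m+4=n$, and has the stated entries. Its solution set is homeomorphic to

$$\{(x,t):\ 0\le x\le2^m,\ \ 0\le t\le\operatorname{dist}(x,2\mathbb Z)\}.$$

This is a chain of $2^{m-1}=2^{n-5}$ triangles in which neighbors share one point.

A subset homeomorphic to a polyhedron of dimension at least two stays connected when finitely many points are removed. It therefore meets the interior of at most one triangle. A subset homeomorphic to a polyhedron of smaller dimension is a countable union of arcs or points. By Baire's theorem, finitely many such subsets cannot cover the interior of a triangle. Each triangle thus requires a piece of its own. ■

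For a polyhedron, the sets $\Sigma_d$ are empty except for the relative interior. For a row sufficient problem, they also record where the solution set is pinched down to dimension $d$. The next theorem says exactly which compact connected sets occur in this way.

**Theorem 10.** Let $X$ be a nonempty connected compact PL set, and let $d\ge1$. The two conditions below are equivalent.

(a) $X$ is PL homeomorphic to a component of $\Sigma_d(S(q,M))$ for some row sufficient $M$ and some $q$.

(b) $X$ has a PL embedding in $R^d$.

When they hold, $S(q,M)$ can be chosen bounded and of dimension $d+1$.

**Proof.** (a) $\Rightarrow$ (b). On the component, $N$ is a fixed subspace $\Lambda$ of dimension $n-d$, by Corollary 6. By Theorem 5(b), distinct points of the component lie in distinct translates of $\Lambda$. Orthogonal projection onto $\Lambda^\perp$ is therefore injective on the component.

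(b) $\Rightarrow$ (a). Place $X$ inside $(0,1)^d$, and let $f(x)$ be the distance from $x$ to $X$ in the maximum norm. This is a PL function. By Lemma 8,

$$Y=\{(x,t):\ x\in[0,1]^d,\ 0\le t\le f(x)\}$$

is PL homeomorphic to the solution set of a row sufficient problem.

Where $f(x)>0$, the set $Y$ is locally a $(d+1)$-manifold with boundary, so its local homology vanishes in degree $d$. If $x\in X$, shrinking $t$ to zero deforms the pair $(Y,Y\setminus\{(x,0)\})$ onto $([0,1]^d,[0,1]^d\setminus\{x\})$. The latter has homology $\mathbb Z$ in degree $d$. Hence $\Sigma_d(Y)=X\times\{0\}$. ■

Row sufficient matrices lie in $\mathbf P_0\cap\mathbf Q_0$, and one might hope that some weaker form of Corollary 6(b) holds throughout that class. In fact, the local homology is unrestricted already in $\mathbf P_0\cap\mathbf Q$.

**Theorem 11.** For every nonempty finite simplicial complex $\Delta$, there are $M\in\mathbf P_0\cap\mathbf Q$ and $q$ such that $S(q,M)$ is PL homeomorphic to the cone over $\Delta$.

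**Proof.** Let the vertices of $\Delta$ be $1,\dots,m$, and let $e$ be the vector of ones. Take variables $x_1,\dots,x_m$, and a variable $y_0$ with slack $y_0-e^Tx+1$.

For each set of vertices $F=\{i_1,\dots,i_k\}$ that is not a face of $\Delta$, take variables $y_{F,2},\dots,y_{F,k}$. Define the linear forms

$$\mu_{F,1}=x_{i_1},\qquad \mu_{F,l}=\mu_{F,l-1}-y_{F,l}\quad(2\le l\le k),$$

and give $y_{F,l}$ the slack $y_{F,l}-\mu_{F,l-1}+x_{i_l}$. Finally, give every $x_i$ the same slack

$$g=y_0+\sum_F\mu_{F,|F|}.$$

The complementarity conditions for the $y$-variables determine them as PL functions of $x$. They give

$$g=(e^Tx-1)^++\sum_F\min_{i\in F}x_i.$$

The remaining conditions say that $x\ge0$ and $g=0$. Equivalently, $x\ge0$, $e^Tx\le1$, and the support of $x$ is empty or a face of $\Delta$. These vectors form the cone over $\Delta$.

To see that $M\in\mathbf P_0$, select a principal submatrix. Its $y$-block is triangular with unit diagonal. The Schur complement of this block is found by setting to zero the unselected variables and the linear parts of the slacks of the selected $y$-variables. Then $y_0$ becomes $0$ or $e^Tx$, and each $\mu_{F,l}$ becomes $\mu_{F,l-1}$ or $x_{i_l}$. Thus $g$ becomes a linear form in $x$ with nonnegative coefficients. The Schur complement has identical nonnegative rows, so its determinant is nonnegative.

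If $q$ is replaced by $0$, every solution has $g\ge e^Tx$ and $g\,e^Tx=0$. The only solution is then zero. A $\mathbf P_0$-matrix with $S(0,M)=\{0\}$ belongs to $\mathbf Q$, by a theorem of Aganagić and Cottle [2]. ■

## 6. A Low-Dimensional Case.

For a row sufficient matrix, a solution set of dimension zero is a single point, by Corollary 6(a). In the next two dimensions, the construction of Lemma 8 produces every bounded solution set up to homeomorphism. The proof needs the partition in Theorem 5(b) as well as the local homology.

**Theorem 12.** For a topological space $X$, the two conditions below are equivalent.

(a) $X$ is homeomorphic to a bounded set $S(q,M)$ of dimension one or two, with $M$ row sufficient.

(b) $X$ is homeomorphic to $\{(x,t):0\le x\le1,\ 0\le t\le f(x)\}$ for some nonnegative PL function $f$.

**Proof.** (a) $\Rightarrow$ (b). Triangulate $S=S(q,M)$. If an edge lies in $k\ge1$ triangles, the local homology at its midpoint has rank $k-1$ in degree two. Corollary 6(b) gives $k\le2$.

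The link of a vertex is therefore a nonempty graph with degrees at most two, and its reduced homology has total rank at most one. It must be a path, a cycle, or two disjoint paths, where a single vertex counts as a path. Call a vertex of the last kind a *junction*.

Split each junction into two vertices, one for each component of its link. Every component of the resulting complex is an edge or a compact surface, and the copies of the junctions lie on the boundaries. Form a graph $G$ whose nodes are these components and whose edges are the junctions. The set $S$ is homotopy equivalent to the one-point union of $G$ and the components. Since $S$ is contractible, $G$ is a tree and each surface is a disc.

Suppose some disc contains three junctions. Each junction $z$ lies in $\Sigma_1(S)$, so $z+N(z)$ is a hyperplane. By Theorem 5(b), the three hyperplanes are disjoint, hence parallel, and each meets $S$ only at its own junction. The middle junction therefore separates the other two in $S$. This is impossible, because a disc remains connected when a point is removed.

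Thus $G$ is a path, and $S$ is a chain of arcs and discs joined at boundary points. Divide $[0,1]$ into one interval for each member of the chain. Let $f$ vanish on the intervals belonging to arcs, and let its graph be a tent on each interval belonging to a disc.

(b) $\Rightarrow$ (a). Extend $f$ by constants to $R$ and apply Lemma 8. ■

**Remark.** Three segments with a common endpoint cannot be the solution set of a row sufficient problem, although this shape occurs in $\mathbf P_0\cap\mathbf Q$ by Theorem 11. A disc with segments attached at three distinct boundary points is also excluded, even though it is contractible and has the local homology of a convex set at every point. In dimensions three and higher we have not obtained a full classification. We do not know whether every nonempty bounded solution set of a row sufficient problem is homeomorphic to a set of the form (7).
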